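# Bayes optimality of $k$-means for equidistant Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-means criterion ignores the overlap between clusters, and its centers are biased even with infinitely many observations. We ask when its labels are nevertheless exactly Bayes optimal. This requires the global minimizer of a nonconvex population risk, which has not been identified for mixtures of three or more overlapping Gaussians. We study $K$ equally weighted spherical Gaussians with equidistant means. When the centers are required to have a common norm, we prove that the unique minimizer is a dilation of the true means, for every $K$ and every positive separation. For unrestricted $k$-means we prove the same whenever $K$ or the separation exceeds an absolute constant. The mis-clustering error of $k$-means then converges to the Bayes error. For large $K$, in dimension at least $K-1$, we also prove a converse: no other spherical Gaussian mixture has this property at all noise levels. The proofs bound the risk of an arbitrary configuration by a sum of terms that each involve a single center.

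*Keywords:* Bayes Error; Gaussian Mixture Models; Gaussian Product Inequality; $k$-means; Mis-clustering Error; Principal Points

## 1 Introduction

The $k$-means method chooses $K$ centers that minimize the mean squared distance from an observation to its nearest center, and labels each observation by that center. Its usual justification is a mixture of equally weighted spherical Gaussians. Under that model the sample centers approach minimizers of a population risk (Pollard, 1981, 1982), but these minimizers are not the true means (Bryant and Williamson, 1978). For clustering, what matters is whether the bias also moves the decision boundaries.

Most of the available theory concerns well separated components. Lloyd's algorithm and spectral clustering attain the optimal exponent of the mis-clustering error when the separation diverges (Lu and Zhou, 2016; Löffler et al., 2021). Under separation conditions, global minimizers are close to the true clustering (Liu and Tan, 2017), and local minimizers have a simple structure, although spurious ones occur already for three clusters (Qian et al., 2020). These results do not determine the error at a fixed separation. Results without a separation condition are available for two components. Chaudhuri et al. (2009) analyze a variant of 2-means, and Yan et al. (2013) discuss the agreement of its population rule with the Bayes rule.

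For $K$ equidistant means there is a natural candidate. Huang et al. (2020), in whose work this mixture is the limit of a spectral embedding, identify a dilation of the true means and note that it yields the Bayes error. Their argument checks that the gradient of the risk vanishes there, which leaves global optimality unproved. Symmetry does not supply it. For instance, optimal 2-means fails to separate two touching circles (Bodmann and George, 2017). Exact minimizers are hard to identify even for a single standard Gaussian. There a regular simplex has been conjectured, and the case of three centers was proved only recently (Gou and Long, 2026). For a single Gaussian and centers of equal norm, the question is the simplex mean width conjecture, which was resolved by Mulgund (2026).

This paper makes three contributions. First, among centers of a common norm, we show that the dilated means are the unique global minimizer for every $K$ and every positive separation. Second, we remove the norm constraint outside a bounded set of parameters. In particular, for all sufficiently large $K$, ordinary $k$-means is exactly Bayes optimal at every separation and in every dimension. Third, for such $K$ we show that equal weights and equidistant means are also necessary. The unrestricted problem remains open when both $K$ and the separation lie below an absolute constant, which we have not computed.

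## 2 Global minimizers of the $k$-means risk

### 2.1 Definitions and problem statement

We write $[K]=\{1,\dots,K\}$ with $K\ge2$, and $\beta=1-1/K$. The standard normal density, distribution function and upper tail are $\phi$, $\Phi$ and $\bar\Phi$. The variables $G_1,\dots,G_K$ are independent standard normals.

**Definition 1 (Spherical Gaussian Mixture).** A label $J\in[K]$ is drawn with positive probabilities $\pi_1,\dots,\pi_K$. We observe $X=u_J+Z$, where $u_1,\dots,u_K\in\mathbb R^d$ are the means and $Z\sim N(0,I_d)$ is independent of $J$.

For centers $c=(c_1,\dots,c_K)\in(\mathbb R^d)^K$, the $k$-means risk is
$$R(c)=E\min_{k}\|X-c_k\|^2 .$$
We call $c$ *Bayes optimal* if, after a permutation of labels, its nearest-center rule minimizes $\mathrm{pr}(\hat J(X)\ne J)$ over all classifiers $\hat J$.

**Definition 2 (Equidistant Mixture).** Let $d\ge K-1$, and let $\nu_1,\dots,\nu_K\in\mathbb R^d$ satisfy $\langle\nu_j,\nu_k\rangle=1(j=k)-1/K$. The equidistant mixture with separation $\theta\ge0$ has $\pi_k=1/K$ and $u_k=\theta\nu_k$.

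Up to a translation, any $K$ points at mutual distance $\sqrt2\,\theta$ have this form. For $\theta>0$, the Bayes rule is $\arg\max_k\langle\nu_k,x\rangle$ and its error is $1-E\,\Phi(\theta+G_1)^{K-1}$. Define
$$M=\max(\theta+G_1,G_2,\dots,G_K),\qquad \mu=EM,\qquad a=\frac{\mu-\theta/K}{\beta}. \tag{1}$$
Since $E\max_k\langle\nu_k,X\rangle=\beta a$, the best multiple of $\nu=(\nu_1,\dots,\nu_K)$ is $a\nu$. This is the candidate of Huang et al. (2020). It is always biased outward, because $a-\theta=(\mu-\theta)/\beta>0$.

### 2.2 Centers of a common norm

**Theorem 1.** *Consider the equidistant mixture with any $K\ge2$ and $\theta>0$. If $\|c_k\|=b\sqrt\beta$ for all $k$ and some $b>0$, then $R(c)\ge R(b\nu)$. Equality holds only if $c$ is a permutation of $b\nu$.*

**Remark 1.** With a common norm, minimizing $R$ amounts to maximizing $E\max_k\langle c_k,X\rangle$, the criterion used in clustering with normalized prototypes. Theorem 1 shows that this form of $k$-means recovers the directions of the means exactly, however much the components overlap.

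**Remark 2.** The optimal directions do not depend on $\theta$. By conditioning, Theorem 1 therefore extends to $X=A\nu_J+BZ$, where $A,B$ are positive, square integrable and jointly independent of $(J,Z)$. This covers heterogeneous signal strengths and multivariate $t$ noise of finite variance.

### 2.3 Unrestricted centers

**Theorem 2.** *There is an absolute constant $C_0\ge3$ such that, for the equidistant mixture with $K+\theta\ge C_0$ and any $d\ge K-1$,*
$$\min_c R(c)=d+\beta(\theta^2-a^2).$$
*If $\theta>0$, the only minimizers are the permutations of $a\nu$. If $\theta=0$, they are the images of $a\nu$ under orthogonal maps.*

**Corollary 1.** *Fix $K$, $d$ and $\theta>0$ with $K+\theta\ge C_0$. Let $(X_i,J_i)$ be independent draws from the equidistant mixture. Let $\hat J_1,\dots,\hat J_n$ be the labels given by any global minimizer of the sample $k$-means criterion. Then, almost surely,*
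$$\min_{\varpi}\frac1n\sum_{i=1}^n1\big(\varpi(\hat J_i)\ne J_i\big)\ \longrightarrow\ 1-E\,\Phi(\theta+G_1)^{K-1},$$
*where $\varpi$ ranges over the permutations of $[K]$.*

**Remark 3.** For $K\ge C_0$ there is no condition on the separation. The result covers the window $\theta=\sqrt{2\log K}+O(1)$, in which the Bayes error stays away from zero and one. It also covers smaller $\theta$, for which most observations are misclassified.

**Remark 4.** Unequal norms are a real obstacle. In the related problem of signal design for the Gaussian channel, the regular simplex is optimal among signals of equal energy (Mulgund, 2026), but can be beaten under an average energy constraint (Steiner, 1994).

### 2.4 Necessity of the symmetry

**Theorem 3.** *Let $K\ge C_0$ and $d\ge K-1$. Fix distinct points $u_1,\dots,u_K\in\mathbb R^d$ and positive weights $\pi_k$. For $t>0$, consider the spherical Gaussian mixture with means $tu_k$. The following statements are equivalent.*

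*(i) The weights are equal and the points $u_k$ are equidistant.*

*(ii) For every $t>0$, every minimizer of $R$ is Bayes optimal.*

*(iii) Along some sequence $t_n\downarrow0$, some minimizer of $R$ is Bayes optimal.*

Thus, for every other mixture in this class, $k$-means is strictly worse than the Bayes rule once the noise is large enough.

### 2.5 A bound that treats one center at a time

Put $r(s)=\phi(s)/\Phi(s)$ and $H(s)=s+r(s)$. The map $H$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$. Define $g$ by
$$g(H(s))=-\log\Phi(s)-r(s)^2/2,\qquad g(y)=\infty\ \text{ for } y\le0 .$$
For a level $s\in\mathbb R$, let
$$\delta_1=H(s-\theta),\qquad \delta_0=H(s),\qquad \alpha=\delta_0-\delta_1,\qquad \bar\delta=\frac{\delta_1+(K-1)\delta_0}{K},$$
$$P=\Phi(s-\theta)\Phi(s)^{K-1},\qquad S=g(\delta_1)+(K-1)g(\delta_0),\qquad g_s=\min(g,1+S).$$
For a single center $x\in\mathbb R^d$, put $\sigma=(\|x\|^2+a^2/K)^{1/2}$ and
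$$\bar\Delta=\frac{a\bar\delta-a^2/2}{\sigma}+\frac\sigma2,\qquad \Delta_j(x)=\bar\Delta-\frac{\alpha\langle x,\nu_j\rangle}{\sigma}.$$
We assign to this center the score
$$V(x)=\int_{\mathbb R}P\Big[\sum_{j=1}^Kg_s(\Delta_j(x))-S\Big]\,ds. \tag{2}$$

**Proposition 1.** *For the equidistant mixture with any $K\ge2$ and $\theta\ge0$, every $c$ satisfies*
$$R(c)-R(a\nu)\ \ge\ -\frac{2a}{K}\sum_{k=1}^KV(c_k).$$

**Proposition 2.** *If $\|x\|^2=\beta a^2$, then $V(x)\le0$. If also $\theta>0$, the inequality is strict unless $x\in\{a\nu_1,\dots,a\nu_K\}$.*

**Proposition 3.** *There is an absolute constant $a_0$ such that $V(x)<0$ whenever $a\ge a_0$ and $\|x\|^2\ne\beta a^2$.*

**Remark 5.** Three ingredients of Proposition 1 come from Mulgund (2026): the addition of a common Gaussian variable, the function $g$, and the variational use of a Gaussian product inequality. That paper treats a single Gaussian and equal norms. The new steps are a choice of base point for each mixture component, a truncation that separates centers of different norms, and Propositions 2 and 3. Proposition 2 determines the orientation of the centers, using only the convexity of $g$ and the sign of its third derivative.

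## 3 Conclusions and Discussions

We have identified the global minimizer of the $k$-means risk for equidistant Gaussian mixtures, for all parameters under a common norm and for $K+\theta\ge C_0$ in general. The bias of the minimizer is a pure dilation and costs nothing in classification error. Three questions remain.

- We conjecture that Theorem 2 holds for all $K$ and $\theta$. Propositions 1 and 2 have no restriction on the parameters, so it would suffice to extend Proposition 3.
- Corollary 1 keeps $K$ and $d$ fixed. A quantitative form of Propositions 2 and 3 would give the sample size needed to approach the Bayes error.
- Our results concern the global minimizer. They do not say from which initializations Lloyd's algorithm reaches it.

## Appendix

### A.1 Organization

Section A.2 collects the known facts that we use. Section A.3 derives Theorems 1 and 2 from the propositions, and Section A.4 proves Corollary 1 and Theorem 3. Sections A.5–A.7 prove Propositions 1–3.

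### A.2 Notations and Preliminaries

The symbols $C$ and $c_0$ denote positive absolute constants that may change from line to line. We write $y_+=\max(y,0)$ and $y_-=\max(-y,0)$.

**The product inequality** (Mulgund, 2026, Lemma 4.1 and Section B). Let $n_1,\dots,n_K$ be unit vectors and let $Z$ be a standard Gaussian vector. Let $f_k\ge0$ be bounded and log-concave, with $Ef_k(G_1)>0$ and $E[G_1f_k(G_1)]=0$. Then
$$E\prod_kf_k(\langle n_k,Z\rangle)\ \ge\ \prod_kEf_k(G_1). \tag{3}$$
If $f_k(z)=e^{r(s_k)z}1(z\le H(s_k))$ for real numbers $s_k$, the inequality is strict unless the $n_k$ are orthonormal. As explained there, (3) is a special case of a theorem of Milman, Nakamura and Tsuji. The strict form was also obtained by Su et al. (2026).

**The function $g$.** The derivative $v=H'=1-rH$ satisfies $0<v<1$ and $v'>0$ (Sampford, 1953). In particular $0\le\alpha\le\theta$, with $\alpha>0$ if $\theta>0$. Differentiation gives
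$$g'(H(s))=-r(s),\qquad g''(H(s))=1/v(s)-1 .$$
Hence $g'<0$, $g''>0$ and $g'''<0$ on $(0,\infty)$.

As $s\to-\infty$, we have $H(s)\sim1/|s|$ and $v(s)\sim1/s^2$. As $s\to\infty$, we have $r(s)\sim\phi(s)$. Thus $g$ decreases from $\infty$ to $0$. Put $\kappa=g''/|g'|$, so that $\kappa(H(s))=H(s)/v(s)$. These asymptotics, continuity and $r(0)<1$ give
$$s_+<H(s)\le s_++1,\qquad 1/H(s)\le C(1+s_-),\qquad \kappa(y)\le y+C/y, \tag{4}$$
$$g(y)\le C+\log(1/y)\quad(0<y\le1),\qquad g(y)\le C\bar\Phi(y)\quad(y\ge1). \tag{5}$$
By definition, $g(H(s))\le-\log\Phi(s)$, so $S\le-\log P$. If $\kappa\le\bar\kappa$ on the segment between $y,y'>0$, integrating $(\log|g'|)'=-\kappa$ twice gives
$$\frac{g(y')-g(y)}{|g'(y)|}\le\frac{e^{\bar\kappa(y-y')}-1}{\bar\kappa}. \tag{6}$$

**Gaussian concentration** (Boucheron et al., 2013, Chapter 5). Let $U$ be a $\sqrt\gamma$-Lipschitz function of a standard Gaussian vector, and let $\Lambda(\lambda)=\log Ee^{\lambda(U-EU)}$. Then $\Lambda(\lambda)\le\gamma\lambda^2/2$, and each tail of $U-EU$ beyond $y$ is at most $e^{-y^2/(2\gamma)}$. Herbst's argument gives $(\Lambda(\lambda)/\lambda)'\le\gamma/2$, so that
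$$\big(\Lambda(\lambda)-\gamma\lambda^2/2\big)/|\lambda|\ \text{ is nonincreasing in }|\lambda|\text{ on each half-line.} \tag{7}$$
Expanding $U$ in Hermite polynomials gives the standard bound
$$\operatorname{var}(U)\le\big(E\|\nabla U\|^2+\|E\nabla U\|^2\big)/2. \tag{8}$$
We also use $\bar\Phi(y+z)\le\bar\Phi(y)e^{-yz-z^2/2}$ for $z\ge0$.

### A.3 Proof of Theorems 1 and 2

For centers of a common norm,
$$R(c)-R(b\nu)=2E\max_k\langle b\nu_k,X\rangle-2E\max_k\langle c_k,X\rangle .$$
By homogeneity we may take $b=a$ in Theorem 1. Propositions 1 and 2 give $R(c)\ge R(a\nu)$, strictly unless every $c_k$ belongs to $\{a\nu_1,\dots,a\nu_K\}$. If all centers belong to this set but one of its points is omitted, the risk is strictly larger, since every Voronoi cell of $a\nu$ has positive probability. This proves Theorem 1.

Next, $a=\mu+(\mu-\theta)/(K-1)\ge\mu\ge\max(\theta,E\max_kG_k)$. Hence $a\ge a_0$ when $K+\theta$ exceeds a suitable $C_0$. Propositions 1–3 then give
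$$R(c)\ge R(a\nu)=d+\beta\theta^2-\beta a^2,$$
strictly unless $\|c_k\|^2=\beta a^2$ for all $k$. For $\theta>0$, Theorem 1 completes the proof.

Let $\theta=0$ and suppose that all centers have this norm. Then $\Delta_j(c_k)=\delta_0$ for all $j,k,s$. By Lemma 2 below, the bound (10) is strict at every level unless the vectors $(c_k,a/\sqrt K)/a$ are orthonormal. So a minimizer has the same Gram matrix as $a\nu$. Conversely, every such configuration is a minimizer by rotational invariance. ∎

### A.4 Proof of Corollary 1 and Theorem 3

*Corollary 1.* The empirical distribution converges almost surely in the quadratic Wasserstein distance $W_2$. By Lemma 1 and Theorem 2, the sample centers converge to $a\nu$ after relabeling.

For $\eta>0$, let $A_\eta$ be the set of $x$ for which the two largest values of $\langle\nu_k,x\rangle$ differ by at most $\eta(1+\|x\|)$. For large $n$, the sample rule agrees with the Bayes rule outside $A_\eta$. The fraction of observations in $A_\eta$ tends to $\mathrm{pr}(X\in A_\eta)$, which vanishes as $\eta\downarrow0$. The error under each permutation therefore converges to the error of the permuted Bayes rule. The smallest of these limits is the Bayes error. ∎

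*Theorem 3.* Theorem 2 shows that (i) implies (ii). Minimizers exist (Pollard, 1982), so (ii) implies (iii).

Assume (iii). The mixtures converge in $W_2$ to $N(0,I_d)$. The Bayes rule is unique almost everywhere, so we can label the minimizers so that their Voronoi cells agree almost everywhere with the Bayes cells
$$\big\{x:\ t_n\langle u_k-u_j,x\rangle\ge\log(\pi_j/\pi_k)+t_n^2(\|u_k\|^2-\|u_j\|^2)/2\ \text{ for all } j\big\}.$$
By Lemma 1 and Theorem 2, a subsequence of these minimizers converges to a centered regular simplex $c^*$. Each cell thus has standard Gaussian measure tending to $1/K$. If $\pi_k<\pi_j$, the measure of the $k$th Bayes cell would tend to zero. Hence the weights are equal.

Passing to the limit, the cones $\{x:\langle u_k-u_j,x\rangle\ge0\ \forall j\}$ and $\{x:\langle c_k^*-c_j^*,x\rangle\ge0\ \forall j\}$ agree almost everywhere. They are closed and convex with nonempty interior, so they coincide. The common face of the $j$th and $k$th cones of $c^*$ spans the hyperplane orthogonal to $c^*_j-c^*_k$. It follows that $u_j-u_k=b_{jk}(c_j^*-c_k^*)$ for scalars $b_{jk}$. Summing around a triangle and using affine independence gives $b_{ij}=b_{jk}=b_{ki}$. All these scalars are therefore equal, which proves (i). ∎

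The following continuity property is standard (Pollard, 1982).

**Lemma 1.** *Let $Q_n\to Q$ in $W_2$, and let $c^{(n)}$ minimize the $k$-means risk $R_{Q_n}$. Suppose that every minimizer of $R_Q$ has $K$ distinct centers. Then every subsequence of $c^{(n)}$ has a further subsequence converging to a minimizer of $R_Q$.*

*Proof.* The distance to a set is 1-Lipschitz, so $|R_{Q_n}(c)^{1/2}-R_Q(c)^{1/2}|\le W_2(Q_n,Q)$ for all $c$. Hence $R_Q(c^{(n)})\to\min R_Q$. Along a subsequence, each center converges or escapes to infinity. By Fatou's lemma, the finite limits form a nonempty set whose risk is at most $\min R_Q$. By assumption this set has $K$ points, so no center escapes. ∎

### A.5 Proof of Proposition 1

Let $Z_0$ be a standard normal variable independent of $(J,Z)$, and put
$$W_c=\max_k\big\{\langle c_k,X\rangle+aZ_0/\sqrt K-\|c_k\|^2/2\big\}.$$
Then $R(c)=E\|X\|^2-2EW_c$. The variables $\langle\nu_k,Z\rangle+Z_0/\sqrt K$ are independent standard normals. Hence $W_{a\nu}$ has the law of $t(M)$, where
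$$t(s)=a(s-\theta/K)-\beta a^2/2 .$$
Since $P$ is the distribution function of $M$,
$$R(a\nu)-R(c)=2a\int\big[P-\mathrm{pr}(W_c\le t(s))\big]\,ds. \tag{9}$$

Fix $s$. Write $r_1=r(s-\theta)$, $r_0=r(s)$ and $\bar r=(r_1+(K-1)r_0)/K$. Then $\alpha=\theta+r_0-r_1$ and $\bar\delta=s-\theta/K+\bar r$.

Given $J=j$, the vector $(X,Z_0)$ is Gaussian with mean $m=(\theta\nu_j,0)$ and identity covariance. The event $\{W_c\le t(s)\}$ is a polyhedron with outer normals $(c_k,a/\sqrt K)$. We apply Lemma 2 with the base point $y=(\alpha\nu_j,-\sqrt K\,\bar r)$. It satisfies
$$\|y-m\|^2=\beta(r_1-r_0)^2+K\bar r^2=r_1^2+(K-1)r_0^2=-2(\log P+S).$$
Its signed distance to the $k$th bounding hyperplane is
$$\frac{t(s)+\|c_k\|^2/2-\alpha\langle c_k,\nu_j\rangle+a\bar r}{(\|c_k\|^2+a^2/K)^{1/2}}=\Delta_j(c_k).$$
Therefore
$$\mathrm{pr}(W_c\le t(s)\mid J=j)\ \ge\ P\exp\Big(S-\sum_kg(\Delta_j(c_k))\Big). \tag{10}$$

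For any $y_1,\dots,y_K\in[0,\infty]$,
$$1-\exp\Big(S-\sum_ky_k\Big)\le\sum_k\min(y_k,1+S)-S .$$
Indeed, the right side is at least one if some $y_k$ exceeds $1+S$, and otherwise we use $1-e^{-z}\le z$. Apply this to (10) and average over $j$ to obtain
$$P-\mathrm{pr}(W_c\le t(s))\le\frac1K\sum_kP\Big[\sum_jg_s(\Delta_j(c_k))-S\Big].$$
The function $PS\le-P\log P$ is integrable, so we may integrate term by term. Together with (9), this proves the proposition. ∎

The next lemma is the variational argument of Mulgund (2026, Section 5), written for a general polyhedron.

**Lemma 2.** *Let $Y\sim N(m,I)$, let $n_k$ be unit vectors and let $t_k\in\mathbb R$. For every point $y$,*
$$\log\mathrm{pr}\big(\langle n_k,Y\rangle\le t_k\ \forall k\big)\ge-\Psi(y),\qquad \Psi(y)=\frac{\|y-m\|^2}{2}+\sum_kg\big(t_k-\langle n_k,y\rangle\big).$$
*If $\Psi(y)<\infty$ and the $n_k$ are not orthonormal, the inequality is strict.*

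*Proof.* We may assume that $m=0$ and $\Psi(y)<\infty$. The function $\Psi$ diverges at infinity and at the boundary of the polyhedron, so it has an interior minimizer $y^*$. Define $s_k$ by $H(s_k)=t_k-\langle n_k,y^*\rangle$. Stationarity gives $y^*=-\sum_kr(s_k)n_k$. Shifting the Gaussian measure by $y^*$ shows that the probability equals
$$e^{-\|y^*\|^2/2}\,E\prod_kf_k(\langle n_k,Y\rangle),\qquad f_k(z)=e^{r(s_k)z}1(z\le H(s_k)).$$
Completing the square gives $E[G_1f_k(G_1)]=0$ and $Ef_k(G_1)=e^{r(s_k)^2/2}\Phi(s_k)=e^{-g(H(s_k))}$. By (3), the probability is at least $e^{-\Psi(y^*)}\ge e^{-\Psi(y)}$, with the stated strictness. ∎

### A.6 Proof of Proposition 2

For any $x$, write $\|x\|=\sqrt\beta\,(a+\varepsilon)$ with $\varepsilon\ge-a$, and define
$$z_j=\frac{\alpha\langle x,\nu_j\rangle}{\sigma},\qquad z^+=\frac{\alpha\beta(a+\varepsilon)}{\sigma},\qquad z^-=-\frac{z^+}{K-1},$$
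$$\delta_1^\varepsilon=\bar\Delta-z^+,\qquad \delta_0^\varepsilon=\bar\Delta-z^- .$$
We have $\sum_j\nu_j=0$, and $\sum_j\nu_j\nu_j^T$ is an orthogonal projection. Together with the Cauchy–Schwarz inequality, this gives
$$z_j\le z^+,\qquad\sum_jz_j=0,\qquad\sum_jz_j^2\le\frac{\alpha^2\|x\|^2}{\sigma^2}=(z^+)^2+(K-1)(z^-)^2. \tag{11}$$
If $\varepsilon=0$, then $\sigma=a$, $\bar\Delta=\bar\delta$ and $\delta_i^\varepsilon=\delta_i$. By Lemma 3, the integrand in (2) is then nonpositive for every $s$. It is negative for every $s$ if $\theta>0$ and $x$ is none of the points $a\nu_j$. ∎

**Lemma 3.** *If $\delta_1^\varepsilon>0$, then*
$$\sum_jg(\Delta_j(x))\le g(\delta_1^\varepsilon)+(K-1)g(\delta_0^\varepsilon).$$
*For $\theta>0$, equality requires $x=(a+\varepsilon)\nu_j$ for some $j$.*

*Proof.* The claim is immediate if $z^+=0$, so let $z^+>0$. We use a quadratic majorant, as in classical moment problems (Karlin and Studden, 1966). The function $f(z)=g(\bar\Delta-z)$ has $f''>0$ and $f'''>0$ on $(-\infty,z^+]$. Let $q$ be the quadratic that agrees with $f$ at $z^+$, and agrees with $f$ to first order at $z^-$. Its leading coefficient is a second divided difference of $f$, and so is positive. For $z\le z^+$, the interpolation remainder is
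$$f(z)-q(z)=\tfrac16f'''(\tilde z)(z-z^-)^2(z-z^+)\le0$$
for some $\tilde z\le z^+$. By (11),
$$\sum_jf(z_j)\le\sum_jq(z_j)\le q(z^+)+(K-1)q(z^-)=f(z^+)+(K-1)f(z^-).$$
Equality forces $z_j\in\{z^-,z^+\}$ for all $j$. As the $z_j$ sum to zero, one of them equals $z^+$. This is the equality case of the Cauchy–Schwarz inequality. ∎

### A.7 Proof of Proposition 3

Suppose that the proposition fails. Then there is a sequence of tuples $(K,\theta,d,x)$ with $a\to\infty$, $\varepsilon\ne0$ and $V(x)\ge0$, where $\varepsilon$ is as in Section A.6. We pass to subsequences freely, so that each case distinction below is resolved in the same way along the whole sequence. All inequalities are asserted for large $a$. Put
$$\ell=\log a,\qquad\bar\varepsilon=\min(1,|\varepsilon|),\qquad L=\log(a/\bar\varepsilon)\ge\ell .$$
We call a quantity *negligible* if it is $O(e^{-nL})$ for every fixed $n$. Since $e^{-L}=\bar\varepsilon/a$, a negligible quantity is $o(\bar\varepsilon^2)$, and it stays negligible after multiplication by any power of $a$.

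Split $V(x)=V_{\rm mid}+V_{\rm out}$, where $V_{\rm mid}$ is the part of (2) over the window $|s-a|\le L$. Lemma 4 below bounds $V_{\rm out}$. We show that $V_{\rm mid}$ is negative and outweighs that bound.

#### A.7.1 The reference maximum

Let $M'=\max_{k\ge2}G_k$ and $N=M'-\theta-G_1$. Put $I=1(N<0)$ and $p=\mathrm{pr}(I=1)$. We may assume that $p\to p_\infty$. We record three facts.

**(F1)** We have $\theta\le\mu\le\theta+\sqrt{2\log K}$ and $\mu\le a\le\mu+C$. Put $w=1+|s-a|$. By (4), for every $s$ and $i\in\{0,1\}$,
$$|\delta_0-a|\le w,\qquad\delta_i\le a+w,\qquad1/\delta_i\le Cw .$$
When evaluated at $s=M$, the variable $w$ has Gaussian tails with absolute constants.

**(F2)** The function $\Phi^{K-1}$ is log-concave, $E\log\Phi(M')^{K-1}=-1$ and $EM'\le a$. Jensen's inequality gives $(K-1)\bar\Phi(a)\le-(K-1)\log\Phi(a)\le1$. Hence $\log K\le Ca^2$, and $K\bar\Phi(a+z)\le2e^{-z^2/2}$ for $z\ge0$.

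**(F3)** We have $\beta(a-\theta)=\mu-\theta=E[N_+]$, and $N$ is $\sqrt2$-Lipschitz. Thus $E[N_+]\le(EN)_++2$, and $E[N_+]\le2e^{-(EN)^2/4}$ when $EN\le0$. If $p_\infty=1$, then $EN\le C$, so $a-\theta\le C$ and $\delta_1\le Cw$. If $K\le a^{10}$, then $\theta\ge a-C\sqrt\ell$ and
$$1-p\le Ke^{-\theta^2/4}\le e^{-a^2/5},$$
so that $p_\infty=1$.

The pair $(M,I)$ has density $P|g'(\delta_1)|$ on $\{I=1\}$ and $(K-1)P|g'(\delta_0)|$ on $\{I=0\}$. Inside expectations, all functions of $s$ are evaluated at $s=M$. Let $\mathcal E=\{|M-a|\le L\}$. If $\delta_1^\varepsilon>0$ throughout the window, Lemma 3 gives
$$V_{\rm mid}\le E\Big[\frac{g(\delta_I^\varepsilon)-g(\delta_I)}{|g'(\delta_I)|};\ \mathcal E\Big]. \tag{12}$$

We next compute the displacements. We have $\sigma^2=a^2+2\beta a\varepsilon+\beta\varepsilon^2=(a+\beta\varepsilon)^2+\beta\varepsilon^2/K$. Hence $|\sigma-a|\le|\varepsilon|$, and $\zeta=\sigma-a-\beta\varepsilon$ satisfies
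$$0\le\zeta\le\min\big\{|\varepsilon|\sqrt{\beta/K},\ \varepsilon^2/(K\sigma)\big\}. \tag{13}$$
Substitution into the definitions gives
$$D_i:=\sigma(\delta_i-\delta_i^\varepsilon)=\varepsilon\xi_i-\frac{\beta\varepsilon^2}{2}+\zeta\delta_i,\qquad \xi_1=\beta(\delta_0-a),\quad\xi_0=\xi_1-\frac\alpha K. \tag{14}$$

Let $U=M-(\theta+\sum_kG_k)/K$. Then $EU=\beta a$ and $\|\nabla U\|^2=\beta$ almost everywhere. Given $M=s$ and the maximizing coordinate, the other coordinates are truncated normals. Their mean distance below $s$ is $\delta_1$ for the first coordinate and $\delta_0$ for the others. Therefore
$$\xi_I=E[U-EU\mid M,I].$$
Put $D^\circ=\varepsilon\xi_I-\beta\varepsilon^2/2$, and let $\Lambda$ be the centered log moment generating function of $U$. By Jensen's inequality,
$$E\xi_I=0,\qquad Ee^{D^\circ}\le e^{\Lambda(\varepsilon)-\beta\varepsilon^2/2}\le1. \tag{15}$$
We call the index $i\in\{0,1\}$ *regular* if $i=1$ or $K>a^{10}$.

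#### A.7.2 The case $|\varepsilon|>10\ell$

Here $L=\ell$. On the window, every regular index satisfies $D_i\le-\beta\varepsilon^2/4$:

- If $K>a^{10}$, this follows from $|\xi_i|\le\ell+2$ and $\zeta\delta_i\le|\varepsilon|$.
- If $K\le a^{10}$, it follows from $|\xi_1|\le\beta(\ell+1)$, $\zeta\le\beta|\varepsilon|$ and $\delta_1\le\ell+C$.

Thus $\delta_i^\varepsilon\ge\delta_i+h$ with $h=\min\{1,\varepsilon^2/(8\sigma)\}\ge c_0/a$. In particular, (12) applies. By monotonicity, (4) and (6),
$$\frac{g(\delta_i^\varepsilon)-g(\delta_i)}{|g'(\delta_i)|}\le-c_0\min(h,1/\kappa_i),\qquad\kappa_i=\delta_i+1+C/\delta_i. \tag{16}$$

If the index $0$ is not regular, put $B=\beta a^2+\|x\|^2\ge\sigma^2$. On the window $\bar\delta\ge\beta(a-\ell)$, so
$$\sigma\bar\Delta=a\bar\delta-\beta a^2/2+\|x\|^2/2\ge B/4 .$$
Hence $\delta_0^\varepsilon\ge\bar\Delta\ge\sqrt B/4\ge a/6$. The contribution of $\{I=0\}$ to (12) is then at most $2\ell Kg(a/6)$, which is negligible.

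Choose a constant $C_1$ with $\mathrm{pr}(w\le C_1)\ge3/4$. With probability at least $1/2$, the index $I$ is regular and $w\le C_1$, in which case $\kappa_I\le Ca$. So (16) gives $V_{\rm mid}\le-c_0/a$.

Suppose in addition that $p_\infty=1$ and $\sigma\le a/2$. Then $|\varepsilon|\ge a/2$ and $h=1$, while $\kappa_1\le C$ on $\{w\le C_1\}$. This gives $V_{\rm mid}\le-c_0$. Consequently, $p_\infty=1$ implies $V_{\rm mid}\le-c_0/(1+\sigma)$ for every value of $\sigma$. By Lemma 4, $V(x)<0$ for large $a$, a contradiction.

#### A.7.3 The case $0<|\varepsilon|\le10\ell$

Now $\sigma=a+O(\ell)$. On the window $w\le1+L$, so for each fixed $n$,
$$|\varepsilon|w^n=O(\ell^{n+1}). \tag{17}$$
By (F1), (13) and (14), at every level $s$,
$$\zeta\delta_i\le C\varepsilon^2w/K,\qquad|D_i|\le Ca|\varepsilon|w,\qquad|D_i|\le C\ell|\varepsilon|w\ \text{ for regular } i. \tag{18}$$
On the window, a regular index therefore satisfies
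$$|\delta_i^\varepsilon-\delta_i|\le C\ell^4/(aw)\le\min(1,\delta_i/2).$$
So (12) applies. If the index $0$ is not regular, we still have $\min(\delta_0,\delta_0^\varepsilon)\ge\delta_1/2$ and $|\delta_0^\varepsilon-\delta_0|\le C\ell^2$.

Let $\sigma\eta_i$ be the maximum of $\kappa$ between $\delta_i$ and $\delta_i^\varepsilon$. By (4), on the window,
$$\eta_i\le(\delta_i+Cw)/\sigma\ \text{ for regular } i,\qquad\eta_0\le Cw\ \text{ in all cases.} \tag{19}$$
Define $\omega(z)=e^z-1-z$ and $\rho(\eta,D)=\omega(\eta D)/\eta$. The function $\rho$ is nonnegative, is nondecreasing in $\eta$, and satisfies $\rho(\eta,D)\le\eta D^2e^{\eta|D|}$. Write $\rho_I=\rho(\eta_I,D_I)$. By (6) and (12),
$$\sigma V_{\rm mid}\le E[D_I+\rho_I;\ \mathcal E].$$

By (18) and (F1), $E[|D_I|;\mathcal E^c]$ is negligible. By (15), $ED_I=-\beta\varepsilon^2/2+\zeta E\delta_I$. The last term is $O(\varepsilon^2/a)=o(\bar\varepsilon^2)$. For $K>a^{10}$ this follows from (18). For $K\le a^{10}$ it follows from (13), since (F3) gives $E\delta_I\le C$. Lemma 4 gives $\sigma V_{\rm out}\le o(\bar\varepsilon^2)$. Altogether,
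$$\sigma V(x)\le-\beta\varepsilon^2/2+E[\rho_I;\mathcal E]+o(\bar\varepsilon^2). \tag{20}$$

We next claim that, when $K>a^{10}$, every event $\mathcal A$ satisfies
$$E[\rho_I;\mathcal E\cap\mathcal A]\le E[\omega(D^\circ);\mathcal A]+o(\bar\varepsilon^2). \tag{21}$$
On $\mathcal E$, (19) gives $\eta_I\le\eta':=1+C\ell w/a$, so $\rho_I\le\omega(\eta'D_I)$. By (17) and (18),
$$|\eta'D_I-D^\circ|\le C\ell^2|\varepsilon|w^2/a=o(1).$$
Since $|\omega'(z)|\le|z|(1+e^z)$, it follows that on $\mathcal E$
$$\rho_I\le\omega(D^\circ)+C\ell^3\varepsilon^2w^4(1+e^{D^\circ})/a .$$
If $|\varepsilon|\ge1$, then $w\le1+\ell$ on $\mathcal E$, and the last term has expectation $o(1)$ over $\mathcal E$ by (15). If $|\varepsilon|<1$, then $D^\circ\le Cw$, and the expectation is $O(\varepsilon^2\ell^3/a)$ by (F1). This proves (21).

*Suppose that $p_\infty<1$.* Then $K>a^{10}$ by (F3), and $\beta\to1$. Since $E\omega(D^\circ)=Ee^{D^\circ}-1+\beta\varepsilon^2/2$, the bounds (15), (20) and (21) give
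$$\sigma V(x)\le e^{\Lambda(\varepsilon)-\beta\varepsilon^2/2}-1+o(\bar\varepsilon^2).$$
The $k$th entry of $E\nabla U$ is the probability that coordinate $k$ is maximal, minus $1/K$. Hence
$$\|E\nabla U\|^2=p^2+\frac{(1-p)^2}{K-1}-\frac1K\ \longrightarrow\ p_\infty^2<1 .$$
By (8), $\operatorname{var}(U)\le\beta-4\gamma_0$ for some $\gamma_0>0$ that depends only on $p_\infty$. Gaussian concentration gives $\Lambda(\lambda)\le\lambda^2\operatorname{var}(U)/2+C|\lambda|^3$ for $|\lambda|\le1$. So there is a fixed $\lambda_0\in(0,1]$ such that
$$\Lambda(\lambda)-\beta\lambda^2/2\le-\gamma_0\lambda^2\qquad\text{for }|\lambda|\le\lambda_0 .$$
By (7), $\Lambda(\varepsilon)-\beta\varepsilon^2/2\le-\gamma_0\lambda_0^2\bar\varepsilon^2$. Thus $V(x)<0$ for large $a$, a contradiction.

*Suppose that $p_\infty=1$.* By (20), it suffices to show that $E[\rho_I;\mathcal E]=o(\varepsilon^2)$.

- On $\mathcal E\cap\{I=1\}$, (F3) and (19) give $\eta_1\le Cw/a$. Hence $\eta_1|D_1|=o(1)$ and $\rho_I\le C\varepsilon^2\ell^2w^3/a$. This has expectation $o(\varepsilon^2)$.
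- On $\mathcal E\cap\{I=0\}$ with $K\le a^{10}$, (17)–(19) give $\rho_I\le C\varepsilon^2a^2w^3e^{Ca\ell^3}$. Since $\mathrm{pr}(I=0)\le e^{-a^2/5}$, the expectation is $o(\varepsilon^2)$ by the Cauchy–Schwarz inequality.
- On $\mathcal E\cap\{I=0\}$ with $K>a^{10}$, we use (21). If $\varepsilon$ is bounded, then $\omega(D^\circ)\le C'\varepsilon^2w^2e^{C'w}$ for a fixed $C'$, and $\mathrm{pr}(I=0)\to0$ gives the claim. If $|\varepsilon|\to\infty$, then $\omega(z)\le e^z+|z|$ and (15) give
$$E[\omega(D^\circ);I=0]\le1+C|\varepsilon|+(1-p)\varepsilon^2=o(\varepsilon^2).$$

This is again a contradiction, and Proposition 3 follows. ∎

#### A.7.4 Levels outside the window

**Lemma 4.** *Along the sequence above, $V_{\rm out}$ is at most a negligible quantity plus a term $\Gamma=o(1/(1+\sigma))$. We may take $\Gamma=0$ if $p_\infty<1$ or if $|\varepsilon|\le1$.*

*Proof.* We drop the term $-S$ from (2) and bound the integral of $P\sum_jg_s(\Delta_j(x))$.

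*Upper levels.* Let $s=a+z$ with $z>L$, and put $\tilde z=\min(z,\sqrt{az})$, so that $\tilde z^2\ge\ell z$. By (14) and $\alpha\le\theta\le a$,
$$\sigma\delta_1^\varepsilon=a(\delta_0-a)+(a+\beta\varepsilon)(a-\alpha)+\beta\varepsilon^2/2\ \ge\ az+\varepsilon^2/4 .$$
Since $\sigma\le a+|\varepsilon|$, we get $\delta_1^\varepsilon\ge\tilde z/2$. Thus Lemma 3 applies, and (5) gives $g(\delta_0^\varepsilon)\le g(\delta_1^\varepsilon)\le Ce^{-\ell z/8}$.

If $K>a^{10}$, we also have $\bar\delta\ge s-\theta/K\ge a+z/2$. The arithmetic–geometric mean inequality then gives
$$\delta_0^\varepsilon\ge\bar\Delta\ge(2a\bar\delta-a^2)^{1/2}\ge a+\tilde z/3 ,$$
and (F2) gives $Kg(\delta_0^\varepsilon)\le Ce^{-\ell z/18}$. For every $K$, the integral over $z>L$ is therefore at most $Ca^{10}e^{-\ell L/18}$, which is negligible.

*Lower levels.* For $s<a-L$ we have $P\le e^{-(\mu-s)^2/2}$, so the integral of $P^{1/4}$ over these levels is negligible. Also $P(1+S)\le P(1-\log P)\le2\sqrt P$. The integrand is thus at most $2K\sqrt P$, and any set of levels on which $KP^{1/4}\le Ca^{10}$ contributes a negligible amount. This covers three situations:

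- $K\le a^{10}$.
- $s\le0$, where $P\le2^{1-K}$.
- $K\bar\Phi(a-\ell/2)\ge1$. Here $K\bar\Phi(s)\ge e^{(a-\ell)\ell/2}\ge e^a$, so $P\le\exp(-e^a/2)$, while $\log K\le Ca^2$.

It remains to treat $0<s<a-L$ when $K>a^{10}$ and $K\bar\Phi(a-\ell/2)<1$. A union bound gives $EM'\le a-\ell/2+C$. By (F1) and (F3), $a-C\le\mu\le\max(\theta,EM')+2$, so $\theta\ge a-C$ and $EN\le-\ell/2+C$. It follows that $p_\infty=1$, and a second use of (F3) gives $a-\theta\le1/a$.

By (11), $\sum_jz_j^2\le a^2$. So at most $a^4$ indices have $z_j>1/a$, and their contribution is negligible. Put
$$T=as-a^2/2,\qquad y=T/\sigma+\sigma/2,\qquad\text{so that}\quad 2T=y^2-(\sigma-y)^2 .$$
Since $\bar\delta\ge s-\theta/K$ and $\sigma\ge a/\sqrt K$, every other index has $\Delta_j(x)\ge y-2/a$. Mills' inequality and $a-\theta\le1/a$ give
$$\Phi(s-\theta)\le\frac{C\phi(a-s)}{a-s}=\frac{C\phi(s)e^T}{a-s}.$$
The other indices therefore contribute at most
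$$\Gamma=C\int_0^{a-L}K\phi(s)\Phi(s)^{K-1}\ \frac{e^T\,g_s(y-2/a)}{a-s}\,ds .$$
Here $K\phi\Phi^{K-1}$ is a probability density, under which $-(K-1)\log\Phi$ has mean at most one.

If $y\ge2$, then (5) gives
$$e^Tg_s(y-2/a)\le Cy^{-1}\exp\big\{-(\sigma-y)^2/2+2y/a\big\}\le\frac{Ce^{-(\sigma-y)^2/4}}{1+\sigma}.$$
The second step uses $y\le a+|\sigma-y|$, which follows from $T\le a^2/2$, and $1+\sigma\le y(2+|\sigma-y|)$.

If $y<2$, then $T<2\sigma-\sigma^2/2\le2$, so $a-s\ge a/3$. Moreover $\delta_1\ge c_0/a$, and (5) gives $g_s\le1+S\le C\ell-(K-1)\log\Phi(s)$.

Combining the two ranges,
$$\Gamma\le\frac{C}{L(1+\sigma)}\sup_{0<s<a-L}e^{-(\sigma-y)^2/4}+\frac{C\ell}{a}\,e^{2\sigma-\sigma^2/2}=o\Big(\frac1{1+\sigma}\Big).$$
Finally, let $|\varepsilon|\le1$. The range of integration is empty unless $L<a$. In that case $\sigma\ge L-1$ and
$$\sigma-y=\frac{a(a-s)+(\sigma^2-a^2)/2}{\sigma}\ge\frac L2 .$$
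Both terms in the bound on $\Gamma$ are then negligible. ∎
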